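# Divergence and Doubly Exponential Transients of Steiner Point Chasing in Online Adversarial Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Ho and Wierman stabilize an unknown linear system by chasing the set of consistent models with the Steiner point and applying system level synthesis. We establish limits of this method under worst-case bounded disturbances. With identity cost weights and any horizon of at least two, their distributed algorithm diverges on a network of five scalar subsystems that satisfies all of their assumptions. Their centralized algorithm, with horizon equal to the state dimension, has worst-case peak $\exp(\Theta(1/\epsilon))$ on a two-state family with controllability margin $\epsilon$. On a family with bounded entries and two unknown parameters, its peak is at least doubly exponential in the dimension. The optimal peaks on these two families are polynomial in $1/\epsilon$ and singly exponential, respectively. For initial states within the disturbance bound, replacing the chasing rule by a wide dead zone attains these orders and keeps the five-subsystem network bounded.

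## 1 Introduction

A controller deployed on an unknown and possibly unstable network must learn and stabilize at the same time. One approach under adversarial disturbances is consistent model chasing [2]. The controller keeps the set of models that explain the data, selects one by nested convex body chasing (NCBC), and applies a controller designed for that model. The approach has been used for voltage control [5] and extended to time-varying systems [4]. Yu, Ho and Wierman [1] combined it with system level synthesis (SLS) to handle networks with communication delay.

The analysis in [1] has two ingredients. The Steiner point of a nested sequence of convex sets travels a finite distance, and the SLS solution is Lipschitz in the model. Together they give a state bound that is exponential in the product of the path length and the Lipschitz constant.

One might expect this bound to be an artifact of the proof. The simulations in [1] stay far below it. Moreover, Ho [3] recently showed that the Steiner point with deadbeat control is exactly minimax optimal for a scalar plant with an unknown pole. We show that the exponential behavior occurs already with two states, and that the Lipschitz property and stability itself can fail under information constraints.

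### 1.1 Contributions

Our first result concerns the centralized algorithm of [1] with horizon equal to the state dimension (Theorem 3.1). A bounded disturbance can steer the Steiner point so that the input stays equal to 1 while the state grows tenfold per step. With controllability margin $\epsilon$, this lasts for $\Omega(1/\epsilon)$ steps, although the true plant is well conditioned. With two states, the same holds for every continuous choice of stabilizing static gain, including LQR. A delay line makes $\epsilon$ exponentially small and the transient doubly exponential. Greedy projection, the alternative selector suggested in [1], also suffers a peak of $\exp(\Omega(1/\epsilon))$ (Proposition 3.4).

Our second result is a counterexample to the main theorem of [1] (Theorem 4.1). On five scalar subsystems, with identity cost weights, the distributed algorithm diverges exponentially. Every candidate model is controllable and localizable, the synthesized responses are uniformly bounded, and the estimates converge geometrically to the truth.

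Our third result shows that the selection rule causes both failures (Theorem 5.1). Suppose that the synthesized responses are bounded and the initial state is within the disturbance bound. A wide dead zone then gives a peak that is polynomial in the response bound, for fixed delay and uncertainty dimension. It needs neither convexity nor continuity.

**Table 1.** Worst-case peak of the state and input on our examples.

| Plant family | Algorithm of [1] | Dead zone | Every controller |
|---|---|---|---|
| Two states, margin $\epsilon$ | $\exp(\Theta(1/\epsilon))$ | $O(\epsilon^{-20})$ | at least $9/\epsilon$ |
| $n$ states, bounded entries | $\exp(\exp(\Omega(n)))$ | $\exp(O(n))$ | $\exp(\Omega(n))$ |
| Five subsystems with delay | infinite | finite | |

### 1.2 Related work

**Consistent model chasing.** The framework is due to Ho et al. [2], and the Steiner point algorithm for NCBC to Bubeck et al. [6]. The guarantees in [1, 2, 4] are upper bounds obtained from path length. The closest work on optimality is [3], which solves the scalar problem with known input gain and leaves higher dimensions open. Theorem 3.1 shows that the same policy is exponentially suboptimal with two states and an uncertain input vector. It does not address plants with a known input matrix.

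**Stabilization of unknown systems.** Chen and Hazan [8] prove that every algorithm incurs a cost exponential in the dimension. For fully actuated systems, Chen et al. [9] use active exploration to obtain an $\ell_2$-gain that is singly exponential in the dimension, up to logarithms. Our lower bounds apply to particular selectors, and they exceed the optimal cost by a further exponential. Long chains are a known source of exponentially weak controllability [10].

**Adaptive control.** It is classical that certainty equivalence can fail when the estimates approach an uncontrollable model [11, 12], and that switching among stabilizing controllers can destabilize a plant [13]. Theorem 3.1(c) is an instance of the first phenomenon. Our other examples have convex parameter sets with no uncontrollable model. Dead zones and finitely convergent update rules are also classical [14, 15]. Our count of model switches adapts the eluder dimension argument of Russo and Van Roy [16], using a barycentric spanner [17].

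### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_j$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. The $i$th entry of a response $\phi[k]$ is $\phi[k](i)$. Throughout, $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

## 2 Preliminaries and problem setup

We use the model of [1]. Subsystem $i$ evolves as
$$x^i(t+1)=\sum_{j\in\mathcal N(i)}\big(A^{ij}x^j(t)+B^{ij}u^j(t)\big)+w^i(t)=\theta^iz^i(t)+w^i(t).\tag{1}$$
Here $z^i$ stacks the states and inputs of the neighbors $\mathcal N(i)$, and $\theta^i$ is the local parameter. The global parameter $\Theta=(\theta^i)_i$ determines the pair $(A,B)$, which has $n$ states. The delay $d(j\to i)$ is the distance from $j$ to $i$ in the communication graph.

**Assumption 1.** $\|w(t)\|_\infty\le W$ for a known $W>0$.

**Assumption 2.** The true parameter lies in a known compact convex product set $\mathcal P_0=\prod_i\mathcal P_0^i$.

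**Assumption 3.** Every model in $\mathcal P_0$ is controllable.

**Assumption 4.** $d(j\to i)\le1$ whenever $j\in\mathcal N(i)$.

**Assumption 5.** The localized synthesis problem (3)–(4) below is feasible for every model in $\mathcal P_0$.

Assumptions 4 and 5 concern only the distributed algorithm. Assumption 5 supplies the localized stabilizing controller required in [1].

### 2.1 Stability

The *peak* of a run is $\sup_t\max\{\|x(t)\|_\infty,\|u(t)\|_\infty\}$. The *worst-case peak* is its supremum over true parameters in $\mathcal P_0$, admissible disturbances, and $\|x(0)\|_\infty\le W$. The input-to-state stability bounds stated in [1] imply that it is finite.

### 2.2 Algorithm preliminaries

We call the centralized and distributed algorithms of [1] Algorithm 1 and Algorithm 2. Each has two components.

**CONSIST.** At time $t\ge1$, subsystem $i$ forms
$$\mathcal P_t^i=\{\theta\in\mathcal P^i_{t-1}:\|x^i(t)-\theta z^i(t-1)\|_\infty\le W\}.\tag{2}$$
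It keeps its estimate if the estimate lies in $\mathcal P^i_t$, and otherwise moves to the Steiner point of $\mathcal P_t^i$. Algorithm 1 applies this rule to the network as a whole. We take the estimates at times $t\le0$ to be the Steiner point of the initial set. The only property we need is that the Steiner point of a box is its center.

**CONTROL.** For a model $(A,B)$ and a horizon $H$, the $j$th column of the SLS response [7] minimizes $\sum_k\|(\phi^x[k],\phi^u[k])\|^p$ subject to
$$\phi^x[0]=e_j,\qquad \phi^x[k+1]=A\phi^x[k]+B\phi^u[k],\qquad \phi^x[H]=0.\tag{3}$$
This is the cost of [1] with identity weights. Both $p=1$ and $p=2$ appear there, and our results cover both. Algorithm 2, stated for scalar subsystems, has a localization parameter $\bar d$ and also imposes
$$\phi^x[k](i)=\phi^u[k](i)=0\quad\text{whenever } d(j\to i)>\min\{k,\bar d\}.\tag{4}$$

Both algorithms start from $u(0)=0$ and $\hat w(0)=x(0)$, with $\hat w(t)=0$ for $t<0$. For $t\ge1$ they apply
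$$\hat w(t)=x(t)-\sum_{k=1}^{H-1}\Phi_t^x[k]\hat w(t-k),\qquad u(t)=\sum_{k=0}^{H-1}\Phi^u_t[k]\hat w(t-k).\tag{5}$$
In Algorithm 1, $\Phi_t$ is synthesized from the current estimate. In Algorithm 2, subsystem $j$ synthesizes its column $\phi_t^j$ from the delayed estimates $\theta^\ell_{t-d(\ell\to j)}$ that enter its problem, and $\Phi_t[k](i,j)=\phi^j_{t-d(j\to i)}[k](i)$.

Let $\kappa\ge1$ bound the absolute row sums of $[A\ B]$ over $\mathcal P_0$. Let $G\ge1$ bound the absolute row sums of $[\Phi^x_t[0]\cdots\Phi^x_t[H-1]]$ and $[\Phi^u_t[0]\cdots\Phi^u_t[H-1]]$ over all sequences of estimates. Such a $G$ exists whenever the responses are bounded over $\mathcal P_0$. For Algorithm 1, it can be taken to be the largest $\ell_\infty$ gain of a closed loop with known model. Set
$$\mu=3\kappa G,\qquad Y(t)=\max\{W,\|\hat w(0)\|_\infty,\dots,\|\hat w(t)\|_\infty\}.$$

**Lemma 2.1 (One-step growth).** *For any estimates in $\mathcal P_0$, we have $\|x(t)\|_\infty,\|u(t)\|_\infty\le GY(t)$ and $Y(t)\le\mu Y(t-1)$.*

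*Proof.* Since $\Phi_t^x[0]=I$, equation (5) gives $x(t)=\sum_{k=0}^{H-1}\Phi^x_t[k]\hat w(t-k)$. The first claim follows. Then (1) and (5) give $\|\hat w(t)\|_\infty\le\kappa GY(t-1)+W+GY(t-1)$. ∎

## 3 Lower bounds under adversarial disturbances

We first consider Algorithm 1, which has no information constraints. In this section $W=1$.

### 3.1 An oscillator with an uncertain input direction

Let $m\ge0$ be a multiple of 4. The state is $x=(v,y)\in\mathbb R^2\times\mathbb R^m$, so $n=m+2$. The input is scalar. With $y_0:=u$,
$$\begin{aligned}v(t+1)&=10Jv(t)+b_1e_1u(t)+10^mb_2e_2y_m(t)+w^v(t),\\ y_j(t+1)&=y_{j-1}(t)+w^y_j(t),\qquad j=1,\dots,m.\end{aligned}\tag{6}$$
We regard $v$ as one subsystem. The unknown parameter $b=(b_1,b_2)$ lies in
$$\mathcal P_0=[c-1,c+1]\times[\epsilon,\epsilon+\eta],\qquad c=\epsilon+\eta/2.$$
For $m=0$ the plant is $x(t+1)=10Jx(t)+bu(t)+w(t)$. The smallest singular value of its controllability matrix is $\|b\|\ge\epsilon$, so we call $\epsilon$ the margin.

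Define
$$\xi=v+10^mb_2\sum_{j=1}^m(10J)^{-(m-j+1)}e_2y_j.\tag{7}$$
Since $J^m=I$, the undisturbed dynamics give $\xi(t+1)=10J\xi(t)+bu(t)$.

A *gain map* is a continuous function $K:\mathcal P_0\setminus\{0\}\to\mathbb R^{1\times2}$ such that every $10J+bK(b)$ is Schur stable. Examples are the LQR gain and the deadbeat gain
$$K_0(b)=10(Jb)^\top/\|b\|^2.$$
*Steiner chasing with $K$* selects $\hat b(t)$ by CONSIST and applies $u(0)=0$ and $u(t)=K(\hat b(t))\xi(t)$ for $t\ge1$. Here $\xi(t)$ is (7) evaluated at $\hat b(t)$.

### 3.2 Transient lower bounds

**Theorem 3.1.** *Let the true parameter in (6) be $b^\star=(1/2,\epsilon)$. In each case below, the stated lower bound is reached from some $\|x(0)\|_\infty\le1$ under some disturbance with $\|w(t)\|_\infty\le1$.*

*(a) Let $m=0$ and $0<\epsilon=\eta\le1/100$. Assumptions 1–3 hold, and Steiner chasing with any gain map reaches*
$$\|x(T)\|_\infty\ge\tfrac12\,10^{T},\qquad T=\lfloor1/(100\epsilon)\rfloor.$$
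*The worst-case peak of Algorithm 1 with $H=2$ is $\exp(\Theta(1/\epsilon))$.*

*(b) Let $m\ge4$ and $\epsilon=\eta=10^{-m}$. Assumptions 1–3 hold, and every entry of every model is at most 10 in absolute value. Algorithm 1 with $H=n$ reaches*
$$\|x(T)\|_\infty\ge\tfrac12\,10^{10^{\,n-4}},\qquad T=10^{\,n-4}.$$

*(c) Let $m=0$, $\epsilon=0$ and $\eta=1/100$, so that $b=0$ is the only uncontrollable model. Steiner chasing with any gain map never selects that model, yet $\|x(t)\|_\infty\ge\frac12\,10^t$ for all $t\ge1$.*

*Proof.* The idea is that $K(b)\xi$ vanishes when $\xi$ is roughly parallel to $b$. In that position, the controller plans to act one step later. The state rotates by a right angle at each step, and the adversary moves the estimate so that the controller is always in this position. Near the origin, turning the estimate by a right angle costs only $O(\epsilon)$ in path length. Since the input stays small, the data reveal little about $b_1$.

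Two lemmas, proved in Appendix A, make this precise.

**Lemma 3.2 (Reduction to deadbeat control).** *The system (6) is controllable whenever $b\ne0$, and the smallest feasible horizon in (3) is then $n$. With $H=n$, Algorithm 1 is Steiner chasing with $K_0$, whatever the cost.*

**Lemma 3.3 (Steering).** *Suppose $0\le\epsilon\le1/100$, $0<\eta\le1/100$ and $10^m(\epsilon+\eta)\le2$. Let $b^\star=(1/2,\epsilon)$. For Steiner chasing with any gain map, there is an admissible run with $\|x(0)\|_\infty\le1$ in which*
$$\hat b_2(t)>0,\qquad u(t)=1,\qquad\|x(t)\|_\infty\ge\tfrac12\,10^t$$
*for all $t\ge1$ with $100t\epsilon\le1$.*

All three parameter choices satisfy the hypotheses of Lemma 3.3. Together with Lemma 3.2, this gives the lower bounds. In (b), the entry $10^mb_2$ lies in $[1,2]$. The matching upper bound in (a) is proved in Appendix A.3. ∎

Since [1] takes $H\le n$, Lemma 3.2 shows that $H=n$ is its only available horizon here. Part (c) refutes the heuristic, suggested in [1] and [4], that isolated singular models can be ignored when the true plant is controllable.

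Greedy projection starts at the center of $\mathcal P_0$ and moves to the nearest consistent model. It fails on a similar plant, as we prove in Appendix A.4.

**Proposition 3.4.** *For $0<\epsilon\le1/100$, there is a three-state family with margin of order $\epsilon$, satisfying Assumptions 1–3, on which Algorithm 1 with $H=3$ and greedy projection has worst-case peak at least $\frac12\,10^{\lfloor1/(100\epsilon)\rfloor}$.*

**Comparison of Theorem 3.1 with previous results.** The proof in [1, Section 3.4] gives a bound of the form $\exp(O(n^{5/2}\kappa\Gamma\operatorname{diam}\mathcal P_0))$, where $\Gamma$ is the Lipschitz constant of the synthesis and $\kappa$ is measured in the Frobenius norm. The theorem there displays it as $O(e^{n^{5/2}})$, with the system constants suppressed. Theorem 3.1 is consistent with that proof. It shows that no analysis of Algorithm 1 can remove the conditioning from the exponent. In particular, bounded entries and a bounded diameter do not give a bound of $\exp(\operatorname{poly}(n))$.

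## 4 Divergence with information constraints

For Algorithm 2, the worst-case peak can be infinite. Consider five scalar subsystems:
$$\begin{aligned}x^1(t+1)&=10u^1(t)+w^1(t),\\ x^2(t+1)&=x^1(t)-u^1(t)+10u^2(t)+w^2(t),\\ x^3(t+1)&=u^1(t)+u^4(t)+w^3(t),\\ x^4(t+1)&=\alpha x^2(t)+u^3(t)+w^4(t),\\ x^5(t+1)&=\beta x^3(t)+u^3(t)+u^5(t)+w^5(t).\end{aligned}\tag{8}$$
The unknown parameter is $(\alpha,\beta)\in[0,1]^2$, and its true value is $(0,0)$. All pairs of subsystems communicate in both directions, except for $\{1,4\}$ and $\{1,5\}$. We take $\bar d=1$ and $W=1$.

Call a selector *positive* if it is a deterministic function of the consistent sets seen so far, and returns a point of $(0,h]$ whenever the current set is $[0,h]$ with $h>0$. The Steiner rule and greedy projection are both positive.

**Theorem 4.1 (Divergence).** *For every $H\ge2$, the network (8) satisfies Assumptions 1–5, and its synthesized responses are bounded over $\mathcal P_0$. Run Algorithm 2 with identity weights and any positive selectors, from $x(0)=0$. There is a disturbance with $\|w(t)\|_\infty\le1$ such that*
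$$|x^1(t)|\ge2^{t-3}\quad\text{for every odd }t\ge5.$$

*Proof.* The matrix $B$ is invertible, so every model is controllable. Assumptions 2 and 4 hold by inspection. Localization forces the response of subsystem 1 to depend on the *ratio* of the two parameters, and the adversary can keep the estimated ratio oscillating while both estimates tend to zero. The next two lemmas are proved in Appendix B.

**Lemma 4.2 (Forced responses).** *The problem (3)–(4) is feasible on all of $[0,1]^2$, with uniformly bounded optimal responses. The optimal columns $j\ne1$ vanish at subsystem 1. If $\alpha+\beta>0$, every feasible first column satisfies*
$$\phi^x[1](1)=\frac{10\alpha}{\alpha+\beta},$$
*and every optimal one satisfies $|\phi^x[k](1)|\le\sqrt2$ for $k\ge2$.*

**Lemma 4.3 (Oscillating estimates).** *For every admissible $w^1$, there are admissible $w^2,\dots,w^5$ such that the estimates satisfy $0<\alpha_t,\beta_t\le\mu^{-t}$ for $t\ge2$, with $\beta_t\le\alpha_t/3$ for even $t\ge2$ and $\alpha_t\le\beta_t/3$ for odd $t\ge3$.*

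Take $w^1(3)=1$ and $w^1(t)=0$ otherwise, and apply Lemma 4.3. Write $s(t)=\hat w^1(t)$ and $g_t[k]=\phi^{1,x}_t[k](1)$. By Lemma 4.2, only the first column enters the controller of subsystem 1. The first row of (3) gives $10\phi_t^{1,u}[k](1)=g_t[k+1]$, with $g_t[H]=0$. Hence (5) and (8) give
$$x^1(t+1)=\sum_{k=1}^{H-1}g_t[k]\,s(t+1-k)+w^1(t),\tag{9}$$
$$s(t+1)=\sum_{k=1}^{H-1}\big(g_t[k]-g_{t+1}[k]\big)\,s(t+1-k)+w^1(t).\tag{10}$$

Subsystem 1 receives both estimates with delay 2. For $t\ge4$, the two lemmas therefore give $g_t[1]\ge7.5$ when $t$ is even, and $g_t[1]\le2.5$ when $t$ is odd.

We have $s(t)=0$ for $t\le3$ and $s(4)=1$. Suppose that $|s|$ has at least doubled at each step up to time $t\ge4$. Then $\sum_{k\ge2}|s(t+1-k)|\le|s(t)|$, and (10) gives
$$|s(t+1)|\ge(5-2\sqrt2)\,|s(t)|\ge2|s(t)|.$$
By induction, $|s(t)|\ge2^{t-4}$ for $t\ge4$. For even $t\ge4$, equation (9) now gives $|x^1(t+1)|\ge(7.5-\sqrt2)2^{t-4}\ge2^{t-2}$. ∎

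**Remark 1.** Up to any time $T$, the same trajectory is admissible for every true parameter in $[0,\alpha_T]\times[0,\beta_T]$. The worst-case peak therefore remains infinite if the true plant is restricted to $\alpha,\beta>0$.

**Comparison of Theorem 4.1 with previous results.** Theorem 4.1 contradicts the stability theorem in [1, Section 4.4]. The step that fails is the structured sensitivity corollary in [1, Appendix C], which asserts that the localized response is Lipschitz in the model. The underlying perturbation bound [18] needs constant rank. Controllability ensures this for (3) with a long enough horizon, but not for (3)–(4). By Lemma 4.2, no choice of feasible responses for (8) is continuous at $(0,0)$.

**Remark 2.** The same appendix uses a condition that it treats as equivalent to feasibility: the inputs of each localized region act on the region's boundary with full row rank. Assuming this condition explicitly does not rescue the theorem. Add the link $\{1,4\}$ and take $H=2$. Only column 1 then has a boundary, namely subsystem 5, on which $u^3$ acts, so the condition holds. The terminal constraint forces the same response as before. The proof goes through after pairing $\alpha_{t+1}$ with $\beta_t$ in Lemma 4.3, to account for the shorter delay.

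## 5 Stabilization with a dead zone

In both constructions, the adversary changes the controller at every step, although the path length of the estimates is finite. We now bound the number of changes instead.

### 5.1 A replacement for CONSIST

Fix $M>1$. At time $t$, subsystem $i$ keeps its estimate if
$$\|x^i(t)-\theta^i_{t-1}z^i(t-1)\|_\infty\le MW.$$
Otherwise it *switches*. It stores this transition and selects any $\theta^i_t\in\mathcal P_0^i$ that explains all its stored transitions with error at most $W$. The true parameter is always a valid choice. In Algorithm 1, the whole network again acts as one subsystem. CONTROL is unchanged, with a fixed rule for breaking ties in the synthesis.

Let $q_i$ be the dimension of the span of the rows of all differences $\theta-\theta'$ with $\theta,\theta'\in\mathcal P^i_0$. Let $q=\sum_iq_i$, and assume $q\ge1$. Let $D$ be the largest age of an estimate that enters $\Phi_t$. For Algorithm 1, $D=0$ and $q$ is at most the number of states plus inputs.

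### 5.2 Stability guarantee

**Theorem 5.1.** *Suppose Assumption 1 holds, $\|x(0)\|_\infty\le W$, and the true parameter lies in a compact set $\mathcal P_0$ on which the synthesis is feasible with $G<\infty$. For Algorithm 2, suppose also that $\mathcal P_0$ is a product set, Assumption 4 holds, and $D<\infty$. With the dead zone $M=\mu^{3q(D+1)+7}$, there are fewer than $3q$ switches, and for all $t$,*
$$\max\{\|x(t)\|_\infty,\|u(t)\|_\infty\}\le M^2W=(3\kappa G)^{6q(D+1)+14}\,W.$$

*Proof.* Few switches imply a small state, and a small state implies few switches. The second implication is the following lemma, proved in Appendix C.

**Lemma 5.2 (Counting switches).** *Let $\mathcal F$ be a compact set of row vectors of $\ell_1$ norm at most $2\kappa$, spanning a space of dimension $r\ge1$. If $M>1352\kappa r^2$, there is no sequence $(f_k,z_k)_{k=1}^{3r}$ with $f_k\in\mathcal F$ and*
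$$\|z_k\|_\infty\le M^2,\qquad|f_kz_k|>M-1,\qquad|f_kz_l|\le2\quad(l<k).$$

Call a time $t\ge2$ *quiet* if no switch occurs in $[t-D,t]$. At a quiet time, $\Phi_t=\Phi_{t-1}$, and this response satisfies (3) for the current estimate $(\hat A,\hat B)$. Substituting (3) into (5) gives
$$\hat w(t)=x(t)-\hat Ax(t-1)-\hat Bu(t-1).$$
No subsystem switches at time $t$, so $\|\hat w(t)\|_\infty\le MW$.

Suppose at most $3q$ switches have occurred by time $t$. Then at most $1+3q(D+1)$ of the times $1,\dots,t$ are not quiet. By Lemma 2.1, all states and inputs up to time $t$ are bounded by
$$G\mu^{1+3q(D+1)}MW\le M^2W.\tag{11}$$

A subsystem with $q_i=0$ never switches. Suppose that some subsystem with $q_i\ge1$ reaches $3q_i$ switches, and consider the first time this happens. Then (11) holds up to that time. At its $k$th switch, let $z_k$ be its regressor divided by $W$. Let $f_k$ be the difference between the outgoing estimate and the true parameter, in a row whose residual exceeds $MW$.

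The true residual is at most $W$, so $|f_kz_k|>M-1$. Both models explain the earlier stored transitions, so $|f_kz_l|\le2$ for $l<k$. Also $M\ge3^{3q+7}\kappa>1352\kappa q^2$. This contradicts Lemma 5.2. Hence there are fewer than $3q$ switches, and (11) holds at all times. ∎

**Corollary 5.3.** *With the dead zone, the worst-case peak is $O(\epsilon^{-20})$ on the family of Theorem 3.1(a), $\exp(O(n))$ on the family of Theorem 3.1(b), and finite on the network (8). On the first two families, every controller has worst-case peak at least $9/\epsilon$.*

*Proof.* For (6) we have $\kappa\le12$ and $D=0$. Under $K_0$, a unit initial state gives $\xi=O(1)$ and $u=O(1/\epsilon)$, and hence $y,v=O(1/\epsilon)$ entrywise. Thus $G=O(n^2/\epsilon)$. We have $q=1$ in (a) and $q=2$ in (b), so Theorem 5.1 gives the first two bounds. For (8), Lemma 4.2 gives $G<\infty$.

For the lower bound, take $b^\star=(0,\epsilon)$, $x(0)=e_1$ and $w=0$, and evaluate (7) at $b^\star$. Then $\|\xi(0)\|=1$ and $\|\xi(t+1)\|\ge10\|\xi(t)\|-\epsilon|u(t)|$. If $\sup_t|u(t)|<9/\epsilon$, the state is unbounded. ∎

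**Comparison of Theorem 5.1 with previous results.** In the centralized case, the exponent $n^{5/2}\kappa\Gamma\operatorname{diam}\mathcal P_0$ of [1] becomes $O(q\log(3\kappa G))$. Exponential dependence on the dimension is unavoidable in general [8]. Theorem 5.1 is a uniform bound for initial states within a known bound. It does not assert that the state decays, and for Algorithm 2 it depends on the network size through $q$.

## 6 Concluding remarks

A finite path length leaves room for an adversary to change the controller at every step. For the algorithms of [1], this produces doubly exponential transients in the centralized setting and divergence under information constraints. Limiting the number of changes removes both effects.

Our disturbances are finely tuned to the algorithm, so the examples do not describe its behavior under random noise. Theorem 3.1 does not cover horizons larger than $n$ or arbitrary chasing rules. It would be useful to find a selector that combines the bound of Theorem 5.1 with the good typical performance reported in [1].

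## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

In the coordinates $(\xi,y)$, the system consists of two decoupled blocks driven by the same input. Each block is controllable when $b\ne0$, and their spectra $\{\pm10i\}$ and $\{0\}$ are disjoint. The PBH test gives controllability.

With $\omega=b/\|b\|$, we have
$$10J+bK_0(b)=10J\omega\omega^\top,\tag{12}$$
and the square of this matrix is zero. The feedback $u=K_0(b)\xi$ thus brings $\xi$ to zero in two steps, and $y$ to zero in $m$ more. Write this feedback as $u=Lx$. Then $\Phi^x[k]=(A+BL)^k$ and $\Phi^u[k]=L\Phi^x[k]$ satisfy (3) with $H=n$.

This is the only feasible response, because the terminal constraint is a linear system in the inputs whose matrix is the invertible controllability matrix. Let $L_t$ be the feedback for the estimate at time $t$. By (5),
$$u(t)=L_t\sum_{k=0}^{H-1}\Phi_t^x[k]\hat w(t-k)=L_tx(t).$$
Finally, feasibility of (3) implies $A^HB\in\operatorname{span}\{B,\dots,A^{H-1}B\}$. For a controllable single-input pair, this forces $H\ge n$. ∎

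### A.2 Proof of Lemma 3.3

**Step 1: The input changes sign as the estimate moves.** Put $\tau=K(b)b$ and $\nu=K(b)Jb$. The matrix $10J+bK(b)$ has trace $\tau$ and determinant $100-10\nu$. Schur stability therefore gives $|\tau|<2$ and $\nu>9.9$.

Let $b=h(\sigma,1)$ with $h>0$, and let $\xi=\xi_2(\rho,1)$. Expanding $\xi$ in the orthogonal basis $b,Jb$ gives
$$K(b)\xi=\frac{\xi_2}{h(1+\sigma^2)}\big[\tau(1+\sigma\rho)+\nu(\sigma-\rho)\big].\tag{13}$$
If $|\rho|\le2$ and $\sigma=\pm10$, the bracket has the sign of $\sigma$ and magnitude at least $9.9\cdot8-2\cdot21>37$. Consequently, for $h\le1$,
$$|\xi_1|\le2|\xi_2|\ \text{ and }\ |\xi_2|\ge3\quad\Longrightarrow\quad\pm\operatorname{sgn}(\xi_2)\,K(\pm10h,h)\,\xi>1.\tag{14}$$

**Step 2: The initial state.** Take $y(0)=0$, $w^v(0)=0$ and $w^y(0)=\mathbf1$, and set $w^y(t)=0$ afterwards. The first transition gives no information, so $\hat b(1)=(c,c)$.

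Write $\zeta(t)=\xi(t)-v(t)$. By (7), $\|\zeta(t)\|_\infty\le2/9$ whenever $y(t)=\mathbf1$.

For $\sigma=1$, the bracket in (13) exceeds $0.7$ at $\rho=0.6$ and is negative at $\rho=1.6$. Since $c<1$, some $\rho\in[0.6,1.6]$ gives $u(1)=1$ for $\xi(1)=6(\rho,1)$. We realize this value by choosing
$$v(0)=(10J)^{-1}\big(\xi(1)-\zeta(1)\big).$$
Then $\|v(0)\|_\infty\le(9.6+2/9)/10\le1$.

**Step 3: The direction of the state.** Let $o(s)=v(s+1)-10Jv(s)$. Let $t\ge2$, and suppose that $u(s)=1$ and $\|o(s)\|_\infty\le1$ for $1\le s<t$. Then $y(t)=\mathbf1$, and
$$(10J)^{1-t}\xi(t)-\xi(1)=-\zeta(1)+\sum_{s=1}^{t-1}(10J)^{-s}o(s)+(10J)^{1-t}\zeta(t).\tag{15}$$
The right side has $\ell_\infty$ norm at most $\frac29+\frac19+\frac2{90}<0.36$. The two coordinates of $(10J)^{1-t}\xi(t)$ thus lie in $[3.24,9.96]$ and $[5.64,6.36]$, so they are within a factor 2 of each other.

The matrix $J$ only swaps coordinates and changes a sign. Hence $\xi(t)$ satisfies the hypothesis of (14). The same calculation without the last term gives $\|v(t)\|_\infty\ge5\cdot10^{t-1}$. This bound also holds at $t=1$.

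**Step 4: Induction.** Let $h_t=\epsilon+\frac\eta2\,3^{1-t}$. We maintain the following properties, which hold at $t=1$:

1. $u(s)=1$ for $1\le s\le t$, and $\|o(s)\|_\infty\le1$ for $1\le s<t$.
2. $\mathcal P_t=I_t\times[\epsilon,\epsilon+\eta3^{1-t}]$, and $\hat b(t)=(\gamma_t,h_t)$ is its center, with $|\gamma_t|\le10h_t$.
3. The interval $I_t$ has half-width $1-\sum_{s=1}^{t-1}|\gamma_{s+1}-\gamma_s|$ and contains $[-\frac12,\frac12]$.

Suppose $100(t+1)\epsilon\le1$. We choose $o(t)=(o_1,o_2)$. Since $u(t)=y_m(t)=1$, the new constraints on $b$ are
$$|o_1-b_1|\le1,\qquad|o_2-10^mb_2|\le1.$$

Take $o_2=10^m(\epsilon+\eta3^{-t})-1\in[-1,1]$. The second interval becomes $[\epsilon,\epsilon+\eta3^{-t}]$, which excludes $h_t$. CONSIST therefore moves to the center of the new box.

The first interval becomes $I_{t+1}=I_t\cap[o_1-1,o_1+1]$. Over the values of $o_1$ for which it is nonempty, its midpoint $\gamma_{t+1}$ is continuous and nondecreasing, and ranges over all of $I_t$. Since $10h_{t+1}<\frac12$, there is an interval $O$ of values of $o_1$ over which $\gamma_{t+1}$ runs from $-10h_{t+1}$ to $10h_{t+1}$.

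The interval $I_t$ has length at most 2, so at most one of its endpoints moves. Its half-width thus decreases by exactly $|\gamma_{t+1}-\gamma_t|$. For every $o_1\in O$, it follows that $I_{t+1}$ contains $[-\ell,\ell]$, where
$$\ell=1-20\sum_{s=1}^{t+1}h_s\ge1-20(t+1)\epsilon-15\eta>\tfrac12.$$
In particular, $0\in I_{t+1}$, which gives $|o_1|\le1$. Also $b^\star\in\mathcal P_{t+1}$, which means that the disturbance $w^v(t)=o(t)-(\frac12,10^m\epsilon)$ is admissible.

Step 3 now applies at time $t+1$ for every $o_1\in O$. The input $u(t+1)$ is continuous in $o_1$, and $\xi_2(t+1)$ does not depend on $o_1$. By (14), $u(t+1)$ is greater than 1 at one end of $O$ and less than $-1$ at the other. We choose $o_1$ so that $u(t+1)=1$. This completes the induction, and Step 3 gives the bound on the state. ∎

### A.3 The upper bound in Theorem 3.1(a)

We use a standard slow-variation argument. Let $\delta_t=\|\hat b(t+1)-\hat b(t)\|/\epsilon$. The consistent sets are nested boxes, and each coordinate of the center moves by at most the decrease in the corresponding half-width. Hence $\sum_t\delta_t\le2/\epsilon$.

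The estimate $\hat b(t+1)$ is consistent, so for $t\ge1$,
$$x(t+1)=F_tx(t)+\tilde w(t),\qquad\|\tilde w(t)\|_\infty\le1,\qquad F_t=Z_t+E_t.$$
Here $Z_t=10J\omega_t\omega_t^\top$ is (12) at $\hat b(t)$, and $E_t=(\hat b(t+1)-\hat b(t))K_0(\hat b(t))$. We have
$$\|Z_t\|=10,\qquad\|E_t\|\le10\delta_t,\qquad\|Z_{t+1}Z_t\|=100\,|\omega_{t+1}^\top J\omega_t|\le100\delta_t.$$
With $\delta=\delta_t+\delta_{t+1}$, this gives $\|F_{t+1}F_t\|\le100(2\delta+\delta^2)\le\frac14e^{800\delta}$. Also $\|F_t\|\le10e^{800\delta_t}$.

A product of $k$ consecutive matrices $F_t$ therefore has norm at most $20\cdot2^{-k}e^{1600/\epsilon}$. Summing over the disturbances gives $\|x(t)\|=O(e^{1600/\epsilon})$. Finally, $|u(t)|\le10\|x(t)\|/\epsilon$. ∎

### A.4 Proof of Proposition 3.4

Consider
$$v(t+1)=10Jv(t)+(b_1e_1+\epsilon e_2)u(t)+10ae_2y(t)+w^v(t),\qquad y(t+1)=u(t)+w^y(t),$$
with $(b_1,a)\in[\epsilon-1,\epsilon+1]\times[-\frac15,\frac15]$ and true value $(1,-\frac15)$. Without disturbance, $\xi=v+ae_1y$ satisfies $\xi(t+1)=10J\xi(t)+bu(t)$, where $b=(b_1+a,\epsilon)$. The change of coordinates is well conditioned, so the margin is of order $\min\|b\|=\epsilon$. The proof of Lemma 3.2 applies unchanged. Thus every model is controllable, and the algorithm applies $u=K_0(b)\xi$ at its current estimate.

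Write the estimate of $(b_1,a)$ as $(L_t,U_t)$. We have $(L_1,U_1)=(\epsilon,0)$, so the initial estimate of $b$ is $(\epsilon,\epsilon)$. Initialize as in Step 2 of Appendix A.2. Given $u(t)=y(t)=1$ and a real number $\delta$, put
$$L_{t+1}=L_t+\max\{\delta,0\},\qquad U_{t+1}=U_t+\min\{\delta,0\},$$
$$o(t)=\big(L_{t+1}+1,\ \epsilon+10U_{t+1}-1\big).$$
Let $\delta$ range so that $L_{t+1}+U_{t+1}$ sweeps $[-10\epsilon,10\epsilon]$. Then $|\delta|\le20\epsilon$ at every step. While $100(t+1)\epsilon\le1$, we therefore have $L_{t+1}\le\epsilon+\frac15$ and $U_{t+1}\ge-\frac15$.

The consistent set becomes $[L_{t+1},\epsilon+1]\times[-\frac15,U_{t+1}]$. It contains the true parameter, so the disturbance is admissible. Greedy projection selects the corner $(L_{t+1},U_{t+1})$.

Here $\zeta(1)=0$, $\|\zeta(t)\|_\infty\le\frac15$ and $\|o(t)\|_\infty\le3$. The right side of (15) is at most $\frac13+\frac1{50}<0.36$, so the conclusions of Step 3 still hold. The coordinate $\xi_2(t+1)$ is continuous in $\delta$ and never zero, so its sign is constant. By (14), some $\delta$ gives $u(t+1)=1$. Induction yields $\|v(t)\|_\infty\ge5\cdot10^{t-1}$ whenever $100t\epsilon\le1$. ∎

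## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

**Columns 4 and 5.** Since $Ae_4=Ae_5=0$, zero input is feasible and uniquely optimal.

**Column 2.** By (4), $\phi^u[0]=re_2$ for some $r$, so $\phi^x[1]=\alpha e_4+10re_2$. Zero input gives the trajectory $e_2,\alpha e_4,0$. Every nonzero input has a strictly larger cost.

**Column 3.** Here $\phi^u[0]=re_3$ and $\phi^x[1]=re_4+(\beta+r)e_5$, which lies in the kernel of $A$. For every $r$, it is feasible and uniquely optimal to apply no further input.

These four optimal columns all vanish at subsystem 1.

**Column 1.** Here $\phi^u[0]=re_1$ and $\phi^x[1]=(10r,\,1-r,\,r,\,0,\,0)$. By (4), the column vanishes at subsystems 4 and 5. Rows 4 and 5 of the next step therefore read
$$\alpha(1-r)+\phi^u[1](3)=0,\qquad\beta r+\phi^u[1](3)=0.$$
If $\alpha+\beta>0$, they force $r=\alpha/(\alpha+\beta)$. If $\alpha=\beta=0$, take $r=0$. In both cases, the input $\phi^u[1]=-re_2-\beta re_3$ respects (4) and gives $\phi^x[2]=0$. This yields a feasible column with $\|\phi^u[1]\|\le\sqrt2$.

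Every column thus has a feasible response whose cost is bounded uniformly in $(\alpha,\beta)$. Hence the optimal responses are uniformly bounded.

If $\alpha+\beta>0$, all feasible first columns share stage 0 and the state $\phi^x[1]$. Their cost at stage 1 is at least $\|\phi^x[1]\|^p$. The column constructed above costs at most $\|\phi^x[1]\|^p+(\sqrt2)^p$ from stage 1 onward. An optimal column therefore has $\|\phi^x[k]\|\le\sqrt2$ for every $k\ge2$. ∎

### B.2 Proof of Lemma 4.3

By Lemmas 2.1 and 4.2, every admissible run from $x(0)=0$ satisfies $\|x(t)\|_\infty\le\mu^{t+1}$.

We first prescribe the consistent sets $[0,\bar\alpha_t]$ and $[0,\bar\beta_t]$. Both are $[0,1]$ for $t\le1$. For even $t\ge2$, set $\bar\alpha_t=\min\{\bar\alpha_{t-1},\mu^{-t}\}$, and let $\alpha_t>0$ be the selector's answer. Then set
$$\bar\beta_t=\min\{\bar\beta_{t-1},\alpha_t/3\}.$$
For odd $t\ge3$, exchange the roles of the two parameters. The resulting estimates have all the stated properties.

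It remains to produce these sets. Choose $w^2(t),w^3(t)\in\{0,1\}$ so that $x^2(t+1)$ and $x^3(t+1)$ are nonzero. Put $w^4(0)=w^5(0)=0$, and for $t\ge1$ put
$$w^4(t)=\operatorname{sgn}(x^2(t))\big(\bar\alpha_{t+1}|x^2(t)|-1\big),\qquad w^5(t)=\operatorname{sgn}(x^3(t))\big(\bar\beta_{t+1}|x^3(t)|-1\big).$$
These disturbances are admissible, because $\bar\alpha_{t+1}|x^2(t)|\le1$ and $\bar\beta_{t+1}|x^3(t)|\le1$.

The true value of $\alpha$ is 0, so the new constraint in (2) is $|w^4(t)-\alpha x^2(t)|\le1$. This is equivalent to
$$0\le(\bar\alpha_{t+1}-\alpha)\,|x^2(t)|\le2.$$
For $\alpha\ge0$, it holds exactly when $\alpha\le\bar\alpha_{t+1}$. The same argument applies to $\beta$. ∎

## C Proof of Lemma 5.2

Choose $f^{(1)},\dots,f^{(r)}\in\mathcal F$ spanning a parallelepiped of maximal volume. By Cramer's rule, each $f_k$ is a combination of these vectors with a coefficient vector $c_k\in[-1,1]^r$.

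Put $\psi_l=(f^{(j)}z_l)_{j=1}^r$. Then $f_kz_l=c_k^\top\psi_l$ and $\|\psi_l\|_\infty\le2\kappa M^2$. Let $V_k=I+\sum_{l<k}\psi_l\psi_l^\top$. For $k\le3r$,
$$c_k^\top V_kc_k\le r+4(k-1)\le13r,\qquad|c_k^\top\psi_k|\ge M/2.$$
The Cauchy–Schwarz inequality gives
$$\frac{\det V_{k+1}}{\det V_k}=1+\psi_k^\top V_k^{-1}\psi_k\ge\frac{M^2}{52r}.$$
The arithmetic–geometric mean inequality gives
$$\det V_{3r+1}\le\Big(\frac{\operatorname{tr}V_{3r+1}}{r}\Big)^r\le(13r\kappa^2M^4)^r.$$
Together, these imply $(M^2/(52r))^3\le13r\kappa^2M^4$. Since $52^3\cdot13=1352^2$, we obtain $M\le1352\kappa r^2$, a contradiction. ∎
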